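\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NT}[1]{\llbracket #1\rrbracket}
\newcommand{\D}{\mathcal D}
\newcommand{\Wit}{\mathsf{Wit}}
\newcommand{\Rec}{\mathsf{Rec}_s}
\newcommand{\Learn}{\mathsf{Learn}_s}
\newcommand{\Ccf}{\mathcal C_s^{\mathrm{cf}}}
\title{A Short Proof of the Learning Theorem for Context-Free Languages with a Fixed Finite-Semigroup Typing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Kuriyama's theorem on learning,
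from positive data, the context-free languages that are substitutable
relative to a fixed morphism onto a finite semigroup. All five parts are
proved, for the original learner. The hardest part bounds characteristic
data by grammar size and thickness when the semigroup divides the product
of a locally trivial semigroup and a group. We derive it from the identity
$efe=e$ between idempotents and one Ramsey colouring. The proof works on
the target grammar as given. It uses no normal form, no typed copy of the
grammar, and no decomposition of the typing into windows and a group.
The data bounds are cubic in grammar size, and the argument extends to
all finite local groups.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Clark and Eyraud~\cite{ce} showed that substitutable context-free languages
can be identified from positive data in Gold's model~\cite{gold}.
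Yoshinaka~\cite{y08} enlarged the class by requiring substitutability only
between factors that agree on a prefix and a suffix of fixed lengths.
Kuriyama~\cite{kur} replaced this window by an arbitrary morphism $s$ onto
a finite semigroup. His main theorem~\cite[Theorem~3.4]{kur}, restated as
Theorem~\ref{thm:main} below, gives a learner for every $s$. It also gives
polynomial characteristic data for linear targets, and for arbitrary
targets under an algebraic condition on $s$.

\paragraph{Relation to earlier work.}
As noted in~\cite{kur}, identification with polynomial update time also
follows from Yoshinaka's many-sorted framework~\cite{y15}, and the data
bound for windows is in~\cite{y08}. The later paper~\cite{kur26} computes
exact sample sizes for special families. The only proof of the full theorem
that we know is the one in~\cite{kur}.

That proof has three layers. The target grammar is put into one of two
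normal forms (Propositions~7.3 and~8.1 there) and then refined by types
(Proposition~5.1). The typing is factored through a window and a group,
using the structure theory of locally trivial semigroups
(Propositions~3.3 and~3.5, Lemma~7.4). Finally, derivation trees are
shortened while a set of protected positions and a group value are kept
intact (Appendix~A.1).

Several ingredients below are borrowed. The operator and the learner are
those of~\cite{kur}, which follow~\cite{ce,y08}; witnesses built from
shortest contexts and shortest yields go back to~\cite{ce}. From~\cite{kur}
we also take typed thickness and the plan of bounding the depth and the
width of the long part of a minimal tree. The identity $efe=e$ occurs there
for another purpose, to show that the two-element semilattice fails the
algebraic condition~\cite[Lemma~7.6]{kur}. Obtaining consecutive idempotent
factors from Ramsey's theorem~\cite{ramsey} is a classical device;
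see~\cite{buchi,jecker}. Using suffixes of right-hand sides in place of
binarization is familiar from parsing~\cite{earley}.

\subsection{Contributions and main results}

The simplification comes from three changes.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.4em]
\item \emph{An exchange lemma replaces the structure theory.}
Take a long product and a proposed replacement for each factor. Colour each
interval by the pair of its types before and after replacement. There are
three consecutive intervals with the same pair $(e,f)$ of idempotents, and
the middle one can be replaced because $eee=efe$
(Lemma~\ref{lem:exchange}). Its two neighbours do the work of the window.
So the typing need not be factored, no position needs protection, and there
is no computation in a group.

\item \emph{Witnesses are read off the given grammar.}
Cutting each right-hand side one symbol at a time gives $O(|G|)$ witnesses
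for any grammar $G$. Their contexts are chosen without regard to types
(Section~\ref{sec:wit}). This removes the typed refinement and both
normalizations.

\item \emph{One tree lemma gives both data bounds.}
A path in a minimal tree has $O(|G|)$ children in total. In a linear grammar
one path contains all nonterminal nodes. Under the algebraic condition,
boundedly many paths contain all nodes with long yields
(Lemma~\ref{lem:short}).
\end{enumerate}

The proof is complete at the end of Section~\ref{sec:data}. Its only
external ingredient beyond elementary facts is polynomial-time context-free
parsing. Section~\ref{sec:lg} is a by-product: it shows that the algebraic
condition is not necessary, a point left undecided in~\cite{kur}.

\section{Preliminaries}

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty word. For
$L\subseteq\Sigma^*$ put $\D_L(x):=\{(u,v):uxv\in L\}$.

For a context-free grammar (CFG) $G=(V,\Sigma,P,S_0)$ and
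$\alpha\in(V\cup\Sigma)^*$, let $L_G(\alpha)$ be the set of terminal words
derivable from $\alpha$. The \emph{size} of $G$ is
$|G|:=\sum_{(A\to\alpha)\in P}(1+|\alpha|)$; any reasonable encoding length
would give an equivalent theorem. We call $G$ \emph{linear} if no right-hand
side has two occurrences of nonterminals, and \emph{reduced} if every
nonterminal occurs in a derivation of a terminal word from $S_0$. If
$L(G)\ne\emptyset$, deleting the other nonterminals and their productions
makes $G$ reduced; this preserves $L(G)$ and linearity and does not increase
$|G|$. The \emph{thickness} of a reduced grammar is
\[
 \tau_G:=\max_{A\in V}\ \min\{|w|:w\in L_G(A)\}.
\]
Whether $w\in L(G)$ can be decided in time polynomial in $|G|+|w|$
\cite[Section~7.4]{hmu}.

\subsection{Learning from positive data}

A \emph{sample} is a finite set $K\subseteq\Sigma^*$, and its size is
$\|K\|:=\sum_{w\in K}(|w|+1)$. A \emph{set-driven operator} $\mathsf{Rec}$
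maps samples to grammars. It is \emph{sample-consistent} if always
$K\subseteq L(\mathsf{Rec}(K))$. A sample $\mathcal F\subseteq L$ is
\emph{characteristic} for $L$ if $L(\mathsf{Rec}(K))=L$ for all samples $K$
with $\mathcal F\subseteq K\subseteq L$.

A \emph{text} for $L\ne\emptyset$ is an infinite sequence $w_1,w_2,\ldots$
whose set of terms is $L$; put $K_t:=\{w_1,\ldots,w_t\}$. A sequential
learner outputs a grammar $H_t$ after reading $w_t$. It \emph{identifies $L$
in the limit} if, on every text for $L$, the sequence $(H_t)$ is eventually
constant and its final value generates $L$. It is \emph{conservative} if
$H_t=H_{t-1}$ whenever $w_t\in L(H_{t-1})$.

\subsection{The fixed typing}

Fix a surjective morphism $s:\Sigma^+\to\mathsf S$ onto a finite semigroup.
Let $\mathsf M$ be $\mathsf S$ with a new identity $\mathbf 1$ adjoined,
whether or not $\mathsf S$ has one, and put $m:=|\mathsf M|$. Extend $s$ by
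$s(\lambda):=\mathbf 1$, and call $s(w)$ the \emph{type} of $w$. Only the
empty word has type $\mathbf 1$.

\begin{definition}[substitutability relative to $s$]
A language $L$ is \emph{$\sim_s$-substitutable} if $\D_L(x)=\D_L(y)$
whenever $x,y$ are nonempty words of the same type with
$\D_L(x)\cap\D_L(y)\ne\emptyset$. The class of context-free languages with
this property is denoted by $\Ccf$.
\end{definition}

An element $e$ is \emph{idempotent} if $e^2=e$; in a finite semigroup every
element has an idempotent power. A finite semigroup is \emph{locally
trivial} if $ete=e$ for every idempotent $e$ and every element $t$. A
semigroup \emph{divides} $\mathsf Q$ if it is a homomorphic image of a
subsemigroup of $\mathsf Q$. We call $s$ a \emph{fixed-window typing} if,
for some $k,\ell\ge0$, the type of a nonempty word of length at least
$k+\ell$ depends only on its first $k$ and last $\ell$ letters.

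\section{Main Theorem}

\begin{theorem}[Kuriyama's fixed-$s$ learning theorem]\label{thm:main}
For the fixed typing $s$, some set-driven operator $\Rec$ and some
conservative learner $\Learn$ have the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The operator is sample-consistent and runs in time polynomial in
$\|K\|$.
\item Each language in $\Ccf$ has a characteristic sample for $\Rec$.
\item The learner identifies each nonempty language in $\Ccf$ in the limit,
with update time polynomial in the size of the data read.
\item Suppose that $\mathsf S$ divides $\mathsf T\times\mathsf H$, where
$\mathsf T$ is a finite locally trivial semigroup and $\mathsf H$ is a finite
group. If a reduced CFG $G$ generates a nonempty $L\in\Ccf$, then $L$ has a
characteristic sample of size polynomial in $|G|$ and $\tau_G+1$. All
fixed-window typings and all finite-group typings satisfy the hypothesis.
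\item With no condition on $\mathsf S$, if a linear CFG $G$ generates
$L\in\Ccf$, then $L$ has a characteristic sample of size polynomial in $|G|$.
\end{enumerate}
The polynomials depend only on $s$.
\end{theorem}

We obtain the bounds $O(|G|^3(\tau_G+1))$ in~(iv) and $O(|G|^3)$ in~(v).

\section{The Operator and the Learner}

\subsection{Reconstruction from a sample}

The grammar $\Rec(K)$ has a start symbol $\widehat S$ and a nonterminal
$\NT{x}$ for each nonempty factor $x$ of a word of $K$. It is convenient to
let $\NT{\lambda}$ stand for the empty sentential form. The productions are
the following, where $x$, $y$, $xy$ and $a$ range over nonempty factors of
words of $K$:
\[
\begin{array}{rll}
\textup{(B)}&\NT{xy}\to\NT{x}\NT{y},&\\[1mm]
\textup{(U)}&\NT{x}\to\NT{y}
 &\text{if }s(x)=s(y)\text{ and }\D_K(x)\cap\D_K(y)\ne\emptyset,\\[1mm]
\textup{(L)}&\NT{a}\to a&\text{if }a\in\Sigma,\\[1mm]
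\textup{(S)}&\widehat S\to\NT{w}&\text{if }w\in K.
\end{array}
\]

\begin{lemma}[consistency, running time, and soundness]\label{lem:basic}
The operator $\Rec$ is sample-consistent and runs in polynomial time.
Moreover, $L(\Rec(K))$ is contained in every $\sim_s$-substitutable language
$L\supseteq K$.
\end{lemma}
\begin{proof}
Rules (S), (B) and (L) derive every word of $K$. There are at most $\|K\|^2$
occurrences of nonempty factors in $K$. All rules (B) and (U) are found in
polynomial time by cutting each occurrence in all ways and by comparing the
contexts and types of each pair of occurrences. Rules (L) and (S) are
immediate.

For the last claim, erase the brackets in each sentential form of a
derivation. After (S) the resulting word lies in $K\subseteq L$. Rules (B)
and (L) do not change it. Rule (U) replaces a factor $x$ by a factor $y$,
and $\D_L(x)=\D_L(y)$ by substitutability. So the word stays in $L$.
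\end{proof}

\subsection{The sequential learner}

The learner $\Learn$ starts with $H_0:=\Rec(\emptyset)$. If
$w_t\in L(H_{t-1})$, it keeps $H_t:=H_{t-1}$. Otherwise it \emph{rebuilds},
setting $H_t:=\Rec(K_t)$. It is conservative by definition. An update
consists of one membership test and at most one call of $\Rec$. By
Lemma~\ref{lem:basic}, both take time polynomial in $\|K_t\|$.

\section{Finite Witnesses and Exact Reconstruction}\label{sec:wit}

In this section and the next, $G=(V,\Sigma,P,S_0)$ is a reduced CFG for a
nonempty language $L$, and $n:=|G|$. Empty rules, unit rules and long
right-hand sides are all allowed.

\subsection{Witnesses from the given grammar}

A \emph{piece} is either a single symbol occurring in a production or a
suffix, possibly empty, of a right-hand side. There are at most $2n$ pieces.
A \emph{split} is a triple of pieces of one of the forms
\[
 (\alpha,\alpha,\lambda),\qquad
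 (A,\beta,\lambda)\ \text{ with }(A\to\beta)\in P,\qquad
 (X\gamma,X,\gamma)\ \text{ with }|X|=1,\ \gamma\ne\lambda.
\]
At most $n$ splits have one of the last two forms, so there are at most $3n$
in all. Every split $(\alpha,\beta,\gamma)$ satisfies
$\alpha\Rightarrow_G^*\beta\gamma$ and $|\beta\gamma|\le n$.

For each piece $\alpha$ and each type $\mu$ occurring in $L_G(\alpha)$, fix
a shortest word $\omega(\alpha,\mu)\in L_G(\alpha)$ of type $\mu$. Let
$\Omega(\alpha)$ be the set of these at most $m$ words. Fix also terminal
words $u_\alpha,v_\alpha$ of least total length with
$S_0\Rightarrow_G^*u_\alpha\alpha v_\alpha$. They exist because $G$ is
reduced, and $u_{S_0}=v_{S_0}=\lambda$. The \emph{witness set} is
\[
 \Wit(G):=\bigcup_{(\alpha,\beta,\gamma)\text{ a split}}
 u_\alpha\,\Omega(\beta)\,\Omega(\gamma)\,v_\alpha\ \subseteq\ L.
\]
By the splits of the first form, it contains
$u_\alpha\Omega(\alpha)v_\alpha$ for every piece $\alpha$. The \emph{typed
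thickness} $\theta$ is the least positive integer bounding the lengths of
all words in $\bigcup_{A\in V}\Omega(A)$.

\begin{lemma}[size of the witness set]\label{lem:size}
$\|\Wit(G)\|\le9m^2n^2\theta$.
\end{lemma}
\begin{proof}
In a word derived from a piece $\beta$, the part derived from each symbol can
be replaced by one of the same type and of length at most $\theta$. Hence the
words of $\Omega(\beta)$ have length at most $|\beta|\theta$.

A piece $\alpha\ne S_0$ is a factor of the right-hand side of a production
for some nonterminal $B$. Take a shortest sequence $S_0=A_0,\ldots,A_k=B$ in
which each $A_{i+1}$ occurs in a right-hand side for $A_i$. The $A_i$ are
distinct, so $k+1$ distinct productions lead from $S_0$ to a sentential form
containing $\alpha$. This form has length at most $n$. Expanding its other
symbols by shortest yields gives $|u_\alpha v_\alpha|\le n\theta$.

Thus there are at most $3nm^2$ witnesses, each of length at most $2n\theta$.
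\end{proof}

\subsection{Completeness and convergence}

\begin{theorem}[exact reconstruction]\label{thm:exact}
If $L\in\Ccf$, then $\Wit(G)$ is a characteristic sample of $L$ for $\Rec$.
\end{theorem}
\begin{proof}
Let $K$ be a sample with $\Wit(G)\subseteq K\subseteq L$. We claim that, for
every piece $\alpha$ and every $w\in L_G(\alpha)$,
\[
 \NT{x}\Rightarrow_{\Rec(K)}^*w,\qquad\text{where }x:=\omega(\alpha,s(w)).
\]
Note that $u_\alpha xv_\alpha\in K$. We use induction on the length of a
derivation $\alpha\Rightarrow_G^*w$ and, for equal lengths, on $|\alpha|$.
If $w=\lambda$, then $x=\lambda$ and there is nothing to prove. If $\alpha$
is a terminal, Rule (L) applies.

Otherwise choose a split $(\alpha,\beta,\gamma)$ as follows. If
$\alpha\in V$, take the one given by the first production of the derivation.
If $|\alpha|\ge2$, take the one that cuts off the first symbol. In both cases
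$w=w_1w_2$, with derivations $\beta\Rightarrow_G^*w_1$ and
$\gamma\Rightarrow_G^*w_2$ to which the induction hypothesis applies. Put
$y:=\omega(\beta,s(w_1))$ and $z:=\omega(\gamma,s(w_2))$. The words $x$ and
$yz$ both have type $s(w)\ne\mathbf 1$, and both occur in $K$ in the context
$(u_\alpha,v_\alpha)$. Hence
\[
 \NT{x}\Rightarrow\NT{yz}\Rightarrow^*\NT{y}\NT{z}\Rightarrow^*w_1w_2 .
\]
The first step is Rule (U). The second is Rule (B), or an equality if $y$ or
$z$ is empty. The third is the induction hypothesis. This proves the claim.

For $\alpha=S_0$ we have $x\in K$, so Rule (S) and the claim give
$L\subseteq L(\Rec(K))$. Lemma~\ref{lem:basic} gives the other inclusion.
\end{proof}

\begin{corollary}[identification in the limit]\label{cor:gold}
If $L\in\Ccf$, then $\Learn$ identifies $L$ in the limit.
\end{corollary}
\begin{proof}
On a text for $L$, eventually $\Wit(G)\subseteq K_t$. A rebuild from then on
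produces a grammar for $L$ and is therefore the last. So the hypotheses
stabilize at $\Rec(K_r)$, where $r$ is the stage of the last rebuild. This
grammar generates all of $K_r$ and nothing outside $L$, by
Lemma~\ref{lem:basic}. It generates every $w_t$ with $t>r$, since no further
rebuild occurs. Hence it generates $L$.
\end{proof}

\section{Polynomial Characteristic Data}\label{sec:data}

By Lemma~\ref{lem:size}, it remains to bound $\theta$.

\subsection{Exchanging factors}

We use Ramsey's theorem in this form: if the pairs from a set of at least
$(c+1)^{2c+1}$ points are coloured with $c$ colours, then some four points
have all six pairs of one colour.\footnote{Pick a point, keep only a largest
set of other points joined to it in a single colour, and repeat. After
$2c+1$ rounds a point is still left. Three of the picked points used the
same colour; take these and the remaining point.}
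Put $q:=(m^2+1)^{2m^2+1}$.

\begin{lemma}[exchange]\label{lem:exchange}
Let $\mathsf S$ satisfy the hypothesis of Theorem~\ref{thm:main}\textup{(iv)}.
For all $x_1,\ldots,x_q\in\Sigma^+$ and $y_1,\ldots,y_q\in\Sigma^*$ there is
a nonempty set $I\subseteq\{1,\ldots,q\}$ such that replacing $x_i$ by $y_i$
for all $i\in I$ preserves the type of $x_1\cdots x_q$.
\end{lemma}
\begin{proof}
First,
\begin{equation}\label{eq:efe}
 efe=e\qquad\text{for all idempotents }e\in\mathsf S\text{ and }f\in\mathsf M.
\end{equation}
This is clear for $f=\mathbf 1$. Otherwise let $\pi$ map a subsemigroup of
$\mathsf T\times\mathsf H$ onto $\mathsf S$. Idempotent powers of preimages
of $e$ and $f$ are again preimages, and have the form $(e',1_{\mathsf H})$
and $(f',1_{\mathsf H})$. Local triviality gives $e'f'e'=e'$, and applying
$\pi$ gives~\eqref{eq:efe}.

Now colour each pair $i<j$ from $\{0,\ldots,q\}$ by
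\[
 \bigl(s(x_{i+1}\cdots x_j),\ s(y_{i+1}\cdots y_j)\bigr)
 \in\mathsf S\times\mathsf M.
\]
Choose $h<i<j<k$ whose six pairs have the same colour $(e,f)$. The colour of
$(h,j)$ is the product of those of $(h,i)$ and $(i,j)$, so $e$ and $f$ are
idempotent. Take $I:=\{i+1,\ldots,j\}$. The factor $x_{h+1}\cdots x_k$ has
type $e$ before the replacement and type $efe=e$ after it.
\end{proof}

\subsection{Short yields of every type}

\begin{lemma}[bounds on typed thickness]\label{lem:short}
If $G$ is linear, then $\theta\le mn$. If $G$ is arbitrary and $\mathsf S$
satisfies the hypothesis of Theorem~\ref{thm:main}\textup{(iv)}, then
$\theta\le qmn(\tau_G+1)$.
\end{lemma}
\begin{proof}
Let $w=\omega(A,\mu)$ with $A\in V$, and take a derivation tree of $w$ from
$A$ with the fewest nodes. On a path from the root, no two nodes have the
same nonterminal label and yields of the same type. Otherwise we could put
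the lower subtree in place of the upper one, obtaining either a shorter word
of type $\mu$ in $L_G(A)$ or a smaller tree for $w$. So each production is
used at most $m$ times along a path, and
\begin{equation}\label{eq:path}
 \text{the nodes on a path from the root have at most $mn$ children in total.}
\end{equation}
If $G$ is linear, the nonterminal nodes form one such path, and $|w|\le mn$.

For the second bound, call a node \emph{long} if its yield has more than
$\tau_G+1$ letters. Leaves are not long, and ancestors of long nodes are
long. We may assume that the root is long. Call a long node \emph{lowest} if
it has no long child; the subtrees at lowest nodes are pairwise disjoint.

Suppose that there are $q$ lowest nodes. Write $w=c_0a_1c_1\cdots a_qc_q$,
where $a_1,\ldots,a_q$ are their yields. The label of the $i$th node also
derives a word $b_i$ with $|b_i|\le\tau_G<|a_i|$. Apply
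Lemma~\ref{lem:exchange} to $x_i:=a_ic_i$ and $y_i:=b_ic_i$. Replacing $a_i$
by $b_i$ for all $i\in I$ gives a shorter word of type $\mu$ in $L_G(A)$, a
contradiction.

So fewer than $q$ paths from the root cover the long nodes.
By~\eqref{eq:path}, the long nodes have at most $qmn$ children. The word $w$
is the concatenation of the yields of those children that are not long.
Hence $|w|\le qmn(\tau_G+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Item (i) is in Lemma~\ref{lem:basic}. The empty sample is characteristic for
the empty language, and any grammar for a nonempty target may be taken
reduced. Thus Theorem~\ref{thm:exact} gives (ii), and
Corollary~\ref{cor:gold}, with the update bound noted after the definition
of $\Learn$, gives (iii). Lemmas~\ref{lem:size} and~\ref{lem:short} give
\[
 \|\Wit(G)\|\le9qm^3|G|^3(\tau_G+1)\quad\text{in (iv)},\qquad
 \|\Wit(G)\|\le9m^3|G|^3\quad\text{in (v)}.
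\]

Finally, we check the two examples named in (iv). For a group, take
$\mathsf T$ trivial. For a fixed-window typing, let $e=s(x)$ be idempotent.
Replacing $x$ by a power, we may assume $|x|\ge k+\ell$. Then
$e\,s(y)\,e=s(xyx)=s(x)=e$ for every word $y$. So $\mathsf S$ is locally
trivial, and we take $\mathsf H$ trivial.
\end{proof}

\section{An Extension to Local Groups}\label{sec:lg}

Nothing in this section is needed for Theorem~\ref{thm:main}. A finite
semigroup $\mathsf S$ is a \emph{local group} if $e\mathsf Se$ is a group for
each idempotent $e$. This class also appears in the dichotomy of Ganardi,
Hucke, K\"onig and Lohrey for evaluating circuits over power
semirings~\cite[Theorem~4.8]{ghkl}.

\begin{proposition}[thick data for local groups]\label{prop:lg}
The data bound of Theorem~\ref{thm:main}\textup{(iv)} holds whenever
$\mathsf S$ is a local group.
\end{proposition}
\begin{proof}
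The hypothesis of (iv) entered only through Lemma~\ref{lem:exchange}, so we
reprove that lemma with a larger $q$. Use the same colouring. By Ramsey's
theorem, if $q$ is large enough in terms of $m$, then some $2m+2$ points have
all their pairs of one colour $(e,f)$. As before, $e$ and $f$ are idempotent.
The points delimit $2m+1$ consecutive blocks. Let $r\le m$ be the order of
$efe$ in the group $e\mathsf Se$, and replace blocks $2,4,\ldots,2r$. The
first $2r+1$ blocks together have type $e$ before the replacement and type
$(ef)^re=(efe)^r=e$ after it.
\end{proof}

\begin{remark}[the extension is proper]
Give $(\mathbb Z/2\mathbb Z)^3$ the Rees matrix product
\[
 (i,g,j)(i',g',j'):=(i,\ g+ji'+g',\ j').
\]
This is a local group, since each set
$\{i\}\times\mathbb Z/2\mathbb Z\times\{j\}$ is a group. The idempotents
$e=(0,0,0)$ and $f=(1,1,1)$ satisfy $efe=(0,1,0)\ne e$. By~\eqref{eq:efe},
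the semigroup fails the hypothesis of (iv).
\end{remark}

\begin{remark}[the constant $q$]
Our value of $q$ is exponential in $m$, which is harmless for fixed $s$. It
can be made polynomial. Jecker~\cite[Theorem~1]{jecker} proved that any
sequence of $(k|\mathsf N|^4)^d$ elements of a finite monoid $\mathsf N$
contains $k$ consecutive nonempty blocks with the same idempotent product.
Here $d$ is the largest integer such that $(\{1,\ldots,d\},\max)$ embeds in
$\mathsf N$. Order idempotents by $f\le e$ when $ef=fe=f$. If $\mathsf S$ is
a local group, a chain of idempotents has at most two elements in $\mathsf M$,
and so at most three in $\mathsf N=\mathsf M\times\mathsf M$. Applying the
theorem to the sequence $(s(x_i),s(y_i))_i$ shows that
$q=((2m+1)m^8)^3$ suffices in Proposition~\ref{prop:lg}.
\end{remark}

\section{Conclusion}

The data bounds of the fixed-$s$ learning theorem reduce to finding short
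yields of each type. Finiteness of the semigroup bounds what one path of a
minimal derivation tree can contribute, and this settles the linear case.
The identity $efe=e$ bounds the number of paths that matter, and this gives
the thickness bound. The exchange property behind the second step holds in
every finite local group.

\end{document}
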